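# The Price of Downsampling for Imbalanced Classification with Arbitrary Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers for rare events are usually trained on all positive examples and a fraction $\alpha$ of the negative ones. Suppose the conditional event probability is at most $p$, and let $\epsilon=p/\alpha$. In regular parametric models, downsampling inflates the asymptotic variance by a factor of at most $1+\epsilon$. We determine its price for arbitrary models. For small $\epsilon$, every distribution-free minimax bound or oracle inequality for the log-loss of any full-data learner transfers to the downsample. The transfer holds at every sample size and costs a factor $1+O(\sqrt\epsilon)$ in sample size and in risk. The square root cannot be removed: the worst-case price has order $\sqrt\epsilon$, so the parametric rule fails in general. For thresholded decisions the worst-case price is infinite for every $\epsilon>0$.

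## 1 Introduction

In advertising, fraud detection and epidemiology, most negative examples are discarded before a model is trained. The downsampling rate is often fixed when the data are stored, before anyone knows which models will be fitted. One would therefore like a rate that is safe for all of them.

The theory of lossless downsampling is parametric and asymptotic. Chen, Blanchet, Dembczynski, Nern and Flores [8] study generalized linear models (GLMs) and choose the rate by weighing variance against computation. They suggest that the lesson should extend to neural networks, but note that their likelihood analysis would be much harder there. Wang [17] makes a similar conjecture for general rare-event models. We settle the statistical side of this question by comparing the downsample with the full data directly, without analyzing any particular model.

**Contributions and Overview of Results.** Let $\epsilon=p/\alpha$, where $p$ bounds the conditional event probability. We prove three results.

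1) *Downsampling is nearly lossless for log-loss, whatever the model.* We convert any full-data learner, even one that knows the covariate distribution, into a learner for the downsample with almost the same guarantees (Theorem 1). This extends to covariate-dependent rates (Theorem 2).

2) *The worst-case ratio of minimax risks is $1+\Theta(\sqrt\epsilon+\epsilon)$* (Theorem 3). To lose at most a fraction $\eta$ for all models, a rate of order $p/\eta^2$ is necessary and sufficient. Parametric theory suggests $p/\eta$.

3) *No such theorem holds for thresholded decisions.* For every $\epsilon>0$, downsampling can increase the minimax cost-sensitive regret by an arbitrarily large factor (Theorem 4).

The upper bound rests on two concave mutual information curves, one for the downsample and one for a simulated full sample. They agree up to a rescaling of the sample size by $1+O(\epsilon)$. Their slopes are Bayes risks, and concavity lets us compare the slopes with error $O(\sqrt\epsilon)$. The lower bounds use classes with a coarse feature that is learned abruptly. After downsampling, a tilt of the covariate distribution can hide this feature.

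**Related Work.** The rule that $k$ controls per case give efficiency $k/(k+1)$ is classical [16]. Rare-event asymptotics are available for logistic regression [17], GLMs [8], smooth parametric models with nonuniform sampling [18], and sparse models [19]. The factor $1+\epsilon$ can be read from Theorem 4 of [18]. Pilot-based sampling is studied in [12].

Outside parametric models, undersampling is rate-optimal for Lipschitz densities under label shift [7]. There are also upper bounds for weighted or undersampled empirical risk minimization [1, 20]. Empirical entropy determines full-data log-loss rates up to logarithmic factors under growth conditions [6]. These results do not give a ratio tending to one for every class.

We borrow several tools. Leave-one-out prediction on an empirical distribution goes back to [14]. Asilis et al. [4] show that, for noiseless labels, knowing the covariate distribution improves the worst-case expected error by at most a factor $e$. That is the closest earlier class-by-class comparison we know. With noisy labels, resampling the observed examples does not produce independent labels, so a different argument is needed. We use the "more capable" order of channels [15] and the area theorem of coding theory [3]. Comparing estimation errors through mutual information curves appears, for example, in [11]. Our hard classes are superposition codes [9], analyzed by a soft-covering calculation as in [10].

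**Notation.** We write $\mathrm{kl}(u,a)$ for the Kullback–Leibler divergence between Bernoulli laws, $I(\cdot\,;\cdot)$ for mutual information, and $y_{-i}$ for $y$ without its $i$-th entry. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2 Problem Setup

Let $(X_i,Y_i)_{i\le n}$ be i.i.d., with $X_i\sim\mu$ on a standard Borel space and $\mathbb P(Y_i=1\mid X_i=x)=f(x)$. All positives are retained. A negative at $x$ is retained independently with known probability $\alpha(x)\ge\alpha_0>0$.

**Assumption 1.** For a known $\epsilon>0$, we have $f(x)\le\epsilon\,\alpha(x)$ for all $x$.

When $\alpha$ is constant we put $p=\epsilon\alpha$, and the assumption reads $f\le p$. For the GLMs of [8] with bounded covariates and coefficients, $p$ is a constant multiple of $\mathbb P(Y=1)$.

A learner is a measurable procedure that outputs a function $\hat f$ with values in $(0,1)$. Its risk is its excess log-loss on the original population:
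$$\mathrm{Risk}(\mu,f)=\mathbb E\int \mathrm{kl}(f,\hat f)\,d\mu .$$
By convexity, internal randomization can be averaged out. An *informed* learner receives a full sample together with $\mu$.

For a class $\mathcal F$, let $R_n(\mathcal F,\alpha)$ be the minimax risk from the downsample, where the maximum is over $f\in\mathcal F$ and all $\mu$. Let $R_n^*(\mathcal F)$ be the same quantity for informed learners. Then
$$R_n^*(\mathcal F)\le R_n(\mathcal F,1)\le R_n(\mathcal F,\alpha).$$

For a measurable $b\ge0$, we say that a learner *satisfies the guarantee* $(f,b)$ if
$$\mathrm{Risk}(\mu,f)\le\int b\,d\mu\qquad\text{for every }\mu .$$
Minimax and adaptive bounds correspond to constant $b$. Oracle inequalities for a possibly misspecified model, such as a family of neural networks, correspond to $b=C\,\mathrm{kl}(f,g)+\mathrm{penalty}(g)$ for each $g$ in the model.

## 3 Proposed Estimator

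At a point with rate $\alpha$, put $s(u)=\alpha+(1-\alpha)u$ and $q(u)=u/s(u)$. The inverse of $q$ is the usual log-odds correction. The first part of the next statement is standard [8].

**Proposition 1 (Law of the Downsample).** *Let $\bar s=\int s(f)\,d\mu$. The number of retained examples is $\mathrm{Bin}(n,\bar s)$. Given this number, they are i.i.d., with covariate law $\tilde\mu=s(f)\mu/\bar s$ and label probability $q(f)$. For $\epsilon<1$ and $u,a\in[0,\epsilon\alpha]$, we have $\alpha\le s(u)\le(1+\epsilon)\alpha$ and*
$$\frac{\mathrm{kl}(u,a)}{(1+\epsilon)s(u)}\le \mathrm{kl}(q(u),q(a))\le\frac{\mathrm{kl}(u,a)}{\alpha}.\tag{1}$$

Fix an informed learner $A$ that uses $m$ examples. Given points $x_1,\dots,x_N$, let $\alpha_i=\alpha(x_i)$, let $q_i$ be the corresponding map $q$, and set
$$S=\sum_i\frac1{\alpha_i},\qquad \nu=\frac1S\sum_i\frac{\delta_{x_i}}{\alpha_i},\qquad \mathcal U=\prod_i[0,\epsilon\alpha_i].$$
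We attach two losses to each $u\in\mathcal U$.

The first comes from simulating $A$. A *simulated example* is an index $i$, drawn with probability $1/(S\alpha_i)$, together with a Bernoulli$(u_i)$ label. Give $A$ the distribution $\nu$ and $m$ independent simulated examples, presenting index $i$ as $x_i$. Define
$$B(u)=\sum_i\frac{1}{S\alpha_i}\,\mathbb E\,\mathrm{kl}\big(u_i,\hat f_A(x_i)\big).$$

The second is the ordinary log-loss on a downsample. A *leave-one-out rule* $h$ consists of maps $h_i:\{0,1\}^{N-1}\to(0,q_i(\epsilon\alpha_i)]$. With independent $\tilde Y_i\sim\mathrm{Bernoulli}(q_i(u_i))$, define
$$L(h,u)=\sum_i\mathbb E\,\mathrm{kl}\big(q_i(u_i),h_i(\tilde Y_{-i})\big).$$

The estimator $\tilde A$ predicts at $x$ from $N-1$ retained examples in three steps.

1. Insert $x$ at a uniformly random position $i$ among the retained covariates, obtaining $x_1,\dots,x_N$.
2. Choose $h$ to minimize $\max_{u\in\mathcal U}\{L(h,u)-\lambda B(u)\}$, with $\lambda$ given below.
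3. Apply $h_i$ to the retained labels, and apply $q_i^{-1}$ to the result.

**Proposition 2 (Leave-One-Out Comparison).** *Let $0<\epsilon\le\delta\le1/5$, $t_0=(1-\delta)(1-2\epsilon)$ and $J\sim\mathrm{Poisson}(t_0S)$. In each case below, step 2 has a measurable minimizer, and it satisfies the stated bound for all $u\in\mathcal U$.*

*(a) If $\alpha$ is constant and $\lambda=(1+3\epsilon/\delta)\,S\,\mathbb E(1-p)^{-(m-J)_+}$, then $L(h,u)\le\lambda B(u)$.*

*(b) If $\lambda=(1+3\epsilon/\delta)S$, then $L(h,u)\le\lambda B(u)+4N\epsilon\,\mathbb P(J<m)$.*

## 4 Finite-Sample Guarantees

**Theorem 1 (Transfer of Guarantees).** *Let $\alpha$ be constant, let $\epsilon=p/\alpha$, and let $A$ be any informed learner using $m$ examples. In each case below there is a single learner $\tilde A$, using only the downsample of $n$ examples, that satisfies $(f,\Gamma b)$ whenever $f\le p$ and $A$ satisfies $(f,b)$.*

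*(i) If $\epsilon\le\delta\le1/5$ and $m\le(1-5\delta)n$, one can take $\Gamma=e^{5\epsilon/\delta}$.*

*(ii) If $p\le1/10\le\epsilon$ and $m\le n/(20\epsilon)$, one can take $\Gamma=10$.*

Taking $\delta=\sqrt\epsilon\le1/5$ gives, for every class $\mathcal F$ bounded by $p$ and every $n$,
$$R_n(\mathcal F,\alpha)\le e^{5\sqrt\epsilon}\,R^*_{\lfloor(1-5\sqrt\epsilon)n\rfloor}(\mathcal F).$$

**Remark 1.** The bound has no additive remainder. It requires no smoothness, identifiability or entropy condition, and no lower bound on $f$ or $np$. The learner $\tilde A$ does not depend on the guarantee, so it inherits adaptive rates and oracle inequalities simultaneously. In an oracle inequality, $\Gamma$ also multiplies the approximation term.

If a pilot model bounds $f$ pointwise, negatives can be sampled in proportion to it.

**Theorem 2 (Nonuniform Downsampling).** *Let $\epsilon\le\delta\le1/5$ and $m\le(1-5\delta)n$. For every informed learner $A$ using $m$ examples, there is a learner for the downsample of $n$ examples that satisfies*
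$$\Big(f,\ e^{5\epsilon/\delta}\,b+5\epsilon\, e^{-\delta^2n\alpha_0/2}\Big)$$
*whenever $f$ obeys Assumption 1 and $A$ satisfies $(f,b)$.*

## 5 Efficiency with a Budget Constraint

We now compare the two experiments at the same $n$, with constant $\alpha$. This needs a mild convention, because for a class of two constants the risk decays exponentially and any change of exponent gives an unbounded ratio. Call $\mathcal F$ *anchored* if all its members agree at some point $x_0$. For a GLM with known intercept, as in [8], the origin is such a point.

Let $\Pi(\epsilon)$ be the smallest number such that
$$R_n(\mathcal F,p/\epsilon)\le\Pi(\epsilon)\,R_n(\mathcal F,1)$$
for all $n\ge1$, all $p\le\min(\epsilon,1/10)$ and all anchored classes bounded by $p$.

**Theorem 3 (The Price of Downsampling).** *For all $\epsilon>0$,*
$$1+c(\sqrt\epsilon+\epsilon)\le\Pi(\epsilon)\le1+C(\sqrt\epsilon+\epsilon).$$
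*The upper bound also holds with $R_n^*(\mathcal F)$ in place of $R_n(\mathcal F,1)$. The lower bound is witnessed by finite classes for all sufficiently small $p$.*

**Remark 2 (Choice of Rate).** For $\eta\le1$, the rule $\alpha=Kp$ keeps the minimax risk of every anchored class within a factor $1+\eta$ if $K\ge C/\eta^2$, and only if $K\ge c/\eta^2$.

Following [8, 13], one can instead minimize the product of cost and error. The largest possible retained fraction is $p+\alpha(1-p)$ in expectation, and
$$\big(p+\alpha(1-p)\big)\,\Pi(\epsilon)\asymp p\,(\epsilon+1/\epsilon).$$
Under this criterion the optimal model-free rate has order $p$.

**Remark 3.** In the lower bound for small $\epsilon$, a coarse feature accounts for a fraction of order $\sqrt\epsilon$ of the risk and is just learnable from the full data. A relative tilt of order $\epsilon^{3/4}$ in $\mu$ pushes it below the learning threshold. The retained negatives are too few to expose the tilt.

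## 6 Application to Thresholded Decisions

Predicted probabilities are often used only to decide whether $f(x)$ exceeds a cost $\tau$. The regret of a decision rule $\hat a$ with values in $\{0,1\}$ is
$$\mathbb E\int|f-\tau|\,\mathbf 1\big\{\hat a\ne\mathbf 1\{f>\tau\}\big\}\,d\mu .$$
Let $\mathrm{Reg}_n(\mathcal F,\alpha)$ be its minimax value from the downsample, with randomization allowed.

**Theorem 4 (No Rate Is Safe for All Decision Problems).** *For every $\epsilon>0$ and every integer $K\ge1$, there are $p\le\min(\epsilon,1/10)$, a finite anchored class $\mathcal F$ bounded by $p$, and a sample size $m$ such that, for $\tau=3p/4$,*
$$\mathrm{Reg}_{Km}(\mathcal F,p/\epsilon)>K\,\mathrm{Reg}_m(\mathcal F,1).$$

Theorem 1 applies to these same classes. Thus a downsample can preserve the minimax log-loss almost exactly while increasing the minimax decision regret by an arbitrary factor.

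## 7 Discussion

Our results measure the information in a downsample. The estimator solves a convex program of exponential size, and we do not claim that a given training algorithm attains the bound. The hard classes are artificial, so the parametric rule may still hold for many familiar models. Natural next questions are whether the transfer can be made computationally efficient, and which losses other than log-loss have a finite price.

# Supplementary Material

## A Additional Lemmas and Proofs for the Proposed Estimator

**Proof of Proposition 1.** An example at $x$ is retained with probability $s(f(x))$. It is retained and positive with probability $f(x)$. This gives the law of the downsample. The bounds on $s$ are immediate.

We have $\operatorname{logit}q(a)=\operatorname{logit}a-\log\alpha$ and $q(a)-q(u)=\alpha(a-u)/(s(a)s(u))$. Hence
$$\partial_a\,\mathrm{kl}(q(u),q(a))=\frac{\alpha}{s(a)s(u)}\,\partial_a\,\mathrm{kl}(u,a).$$
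Integrating from $u$ to $a$ gives (1). ∎

In the next three lemmas, $u$ is a finitely supported random vector, and distinct observations are conditionally independent given $u$. We use two standard facts. First,
$$I(u;T\mid W,W')\le I(u;T\mid W),\tag{2}$$
since the difference is $I(W';T\mid W)$. Second, if $T$ is binary with success probability $\pi(u)$, then
$$I(u;T\mid W)=\min_a\mathbb E\,\mathrm{kl}(\pi(u),a(W)),\tag{3}$$
and the posterior mean attains the minimum.

**Lemma 1.** *If $u_i\le\bar p$ and $T\sim\mathrm{Bernoulli}(u_i)$, then $I(u;T'\mid W,T)\ge(1-\bar p)\,I(u;T'\mid W)$.*

*Proof.* Write $T$ as the product of a Bernoulli$(u_i/\bar p)$ variable and an independent $\xi\sim\mathrm{Bernoulli}(\bar p)$. By (2), conditioning also on $\xi$ can only decrease the left side. On $\{\xi=0\}$ the variable $T$ is constant. ∎

**Lemma 2 ([15]).** *Let $T_i$ and $T_i'$ be outputs of two channels with input $u_i$. Suppose $I(u_i;T_i)\le I(u_i;T_i')$ for each $i$ and every finitely supported input law. Then $I(u;T_1,\dots,T_N)\le I(u;T_1',\dots,T_N')$.*

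*Proof.* Replace one coordinate at a time. If $W$ denotes the other coordinates, then $I(u;W,T_i)=I(u;W)+I(u_i;T_i\mid W)$. Apply the hypothesis to the conditional law of $u_i$ given $W$. ∎

Now let $u$ take values in $\mathcal U$. Let $r(j)$ be the information about $u$ in one simulated example, given $j$ others. By (2), $r$ is nonincreasing.

**Lemma 3.** *In the setting of Proposition 2,*
$$\sum_iI(u;\tilde Y_i\mid\tilde Y_{-i})\le(1+3\epsilon/\delta)\,S\,\mathbb E\,r(J).$$

*Proof.* Let $\tilde Y_i^\theta$ equal $\tilde Y_i$ with probability $\theta$ and be erased otherwise. Let $Z_i^t$ consist of a Poisson$(t/\alpha_i)$ number of independent Bernoulli$(u_i)$ labels. Put
$$\Phi(\theta)=I(u;\tilde Y^\theta),\qquad\Psi(t)=I(u;Z^t).$$

Consider any finitely supported law of $u_i$ on $[0,\epsilon\alpha_i]$, and let $\iota$ be the information in one Bernoulli$(u_i)$ label. By (1) and (3),
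$$\frac{\theta}{(1+\epsilon)^2}\,\frac{\iota}{\alpha_i}\le I(u_i;\tilde Y_i^\theta)\le\theta\,\frac{\iota}{\alpha_i}.$$
By Lemma 1 and (2), the information in one label given $j$ others lies between $(1-\epsilon\alpha_i)^j\iota$ and $\iota$. Summing over the Poisson number of labels gives
$$\frac{1-e^{-t\epsilon}}{\epsilon}\,\frac{\iota}{\alpha_i}\le I(u_i;Z_i^t)\le t\,\frac{\iota}{\alpha_i}.$$
Put $t_1=1/(1-\epsilon)$. Then $1-e^{-t_1\epsilon}\ge\epsilon$ and $t_0\le(1-\delta)/(1+\epsilon)^2$. Lemma 2 therefore yields
$$\Phi(1)\le\Psi(t_1),\qquad\Phi(1-\delta)\ge\Psi(t_0).\tag{4}$$

Let $D$ be the set of indices erased at $\theta=1-\delta$. The chain rule and (2) give
$$\Phi(1)-\Phi(1-\delta)=\mathbb E_D\,I(u;\tilde Y_D\mid\tilde Y_{D^c})\ge\delta\sum_iI(u;\tilde Y_i\mid\tilde Y_{-i}).\tag{5}$$

Observing $Z^t$ is equivalent to observing $J_t\sim\mathrm{Poisson}(tS)$ simulated examples. Hence $\Psi(t)=\mathbb E\sum_{j<J_t}r(j)$, and $\Psi'(t)=S\,\mathbb E\,r(J_t)$ is nonincreasing. It follows that
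$$\Psi(t_1)-\Psi(t_0)\le(t_1-t_0)\,S\,\mathbb E\,r(J).\tag{6}$$
Finally, $t_1-t_0\le\delta+3\epsilon+2\epsilon^2-2\epsilon\delta\le\delta+3\epsilon$. Combine (4), (5) and (6). ∎

**Proof of Proposition 2.** Temporarily allow rules to take the value zero. They then form a compact convex set, on which $L(\cdot,u)$ is convex and lower semicontinuous. Let $F(u)$ be the right side of the bound in (a) or (b).

Fix a finitely supported prior on $\mathcal U$. By (3), the left side of Lemma 3 equals $\min_h\mathbb E L(h,u)$, and $r(m)\le\mathbb E B(u)$. In case (a), Lemma 1 gives
$$r(j)\le(1-p)^{-(m-j)_+}r(m).$$
In case (b), we use $r(j)\le r(m)+r(0)\mathbf 1\{j<m\}$. Here $Sr(0)\le N\epsilon$, because $\mathrm{kl}(u_i,\epsilon\alpha_i/2)\le\epsilon\alpha_i$. In both cases Lemma 3 gives
$$\min_h\mathbb E L(h,u)\le\mathbb E F(u).\tag{7}$$
Mixing with a positive rule shows that the infimum over positive rules is the same.

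Take $u^1,\dots,u^K\in\mathcal U$. The vectors in $\mathbb R^K$ that dominate $(L(h,u^l))_l$ for some $h$ form a closed, convex, upward-closed set. If this set omitted $(F(u^l))_l$, strict separation would produce a prior violating (7). So any finitely many of the constraints $L(h,u)\le F(u)$ can be met. By compactness, one rule meets all of them.

The objective in step 2 is continuous at positive rules. It tends to infinity as any entry tends to zero, as one sees by taking $u=(\epsilon\alpha_i)_i$. It therefore has a minimizer, which is positive. Since $F-\lambda B$ is constant in $u$, every minimizer meets the constraints. After rescaling $h$ and $u$ to unit cubes, the arctangent of the objective is continuous in $h$ and measurable in $(x_i)_i$. The measurable maximum theorem [2, Theorem 18.19], which gives a measurable minimizer for such a function on a compact metric space, completes the proof. ∎

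## B Proofs for the Finite-Sample Guarantees

**Proof of Theorems 1 and 2.** We allow each retained example to survive a further independent thinning with probability $\beta\le1$, and assume $m\le(1-5\delta)\beta n$. Except in Theorem 1(ii), we take $\beta=1$.

Change the law of the test point from $\mu$ to $\tilde\mu$ and apply (1). Given $N$, the points $x_1,\dots,x_N$ are then i.i.d. from $\tilde\mu$ and independent of the position of the test point. With $u=(f(x_i))_i$, this gives
$$\mathrm{Risk}(\mu,f)\le(1+\epsilon)\,\bar s\,\mathbb E\big[L(h,u)/N\big].\tag{8}$$
For this $u$, the number $B(u)$ is the risk of $A$ at $(\nu,f)$. So $SB(u)\le\sum_ib(x_i)/\alpha_i$, and
$$\bar s\,\mathbb E\big[SB(u)/N\mid N\big]\le\int\frac{b\,s(f)}{\alpha}\,d\mu\le(1+\epsilon)\int b\,d\mu.\tag{9}$$

Let $J\sim\mathrm{Poisson}(t_0S)$ given $S$, and put $z=1-\alpha_0\delta$. Drop the test point from $S$. Using $s\ge\alpha$ and $1-e^{-y}\ge(1-\delta/2)y$ for $0\le y\le\delta$, we get
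$$\mathbb Ez^J\le\Big(1-\beta\int s(f)\big(1-e^{-t_0\delta\alpha_0/\alpha}\big)d\mu\Big)^n\le e^{-\beta n\alpha_0\delta\, t_0(1-\delta/2)}.$$
Also $z^{-m}\le e^{m\alpha_0\delta/(1-\delta)}$ and $t_0(1-\delta/2)(1-\delta)\ge1-9\delta/2$. Therefore
$$\mathbb Ez^{J-m}\le e^{-\beta n\alpha_0\delta^2/2}.\tag{10}$$

For Theorem 2, insert Proposition 2(b) into (8), and use (9) and $\mathbb P(J<m)\le\mathbb Ez^{J-m}$. The coefficient of $\int b\,d\mu$ is $(1+\epsilon)^2(1+3\epsilon/\delta)\le e^{5\epsilon/\delta}$. The coefficient of the remainder is at most $4\epsilon(1+\epsilon)\le5\epsilon$.

For Theorem 1, take $\alpha_0=\alpha$. Concavity gives $1-p\ge z^{\epsilon/\delta}$. By Jensen's inequality and (10),
$$\mathbb E(1-p)^{-(m-J)_+}\le\big(1+\mathbb Ez^{J-m}\big)^{\epsilon/\delta}\le2^{\epsilon/\delta}.$$
The coefficient $\lambda$ in Proposition 2(a) depends on the data only through $N$. So (8) and (9) give the factor
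$$(1+\epsilon)^2(1+3\epsilon/\delta)\,2^{\epsilon/\delta}\le e^{5\epsilon/\delta}.\tag{11}$$
This proves (i).

For (ii), keep each positive with probability $\beta=1/(10\epsilon)$. The result has the law of a downsample at rate $10p$, thinned with probability $\beta$. Apply the argument above with $\epsilon$ and $\delta$ both replaced by $1/10$. The sample-size condition becomes $m\le\beta n/2$, and the left side of (11) equals $9.68$. ∎

## C Technical Lemmas for the Lower Bounds

### C.1 A Poisson model

Let $\mathcal G$ be a finite class of functions from a finite set of *sites* to $[0,4]$. Let $\mathcal F_p=\{pg/4:g\in\mathcal G\}$, extended by zero to an extra point $x_0$. Put $k=4/\epsilon$.

Given weights $w_x\ge0$ with total $|w|$, consider independent counts
$$Z_x\sim\mathrm{Poisson}(w_xg(x)),\qquad Z_x'\sim\mathrm{Poisson}(kw_x).$$
They represent the positives and the retained negatives. A predictor $a$ has loss $\sum_xw_x\ell(g(x),a_x)$, where $\ell$ is one of
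$$\ell_{\log}(y,a)=y\log(y/a)-y+a,\qquad\ell_{\rm dec}(y,a)=|y-3|\,\mathbf 1\big\{a\ne\mathbf 1\{y>3\}\big\}.$$

Let $V(M)$ be the supremum over $|w|\le M$ of the minimax risk given $w$ and $Z$. Let $\tilde V(M)$ be the supremum of the Bayes risks given $(Z,Z')$, over finitely supported priors on pairs $(w,g)$ that have a common total weight of at most $M$.

**Lemma 4.** *Fix $\mathcal G$, $M$ and $\epsilon$. As $p\to0$ with $np/4\to M$,*
$$\limsup nR_n(\mathcal F_p,1)\le V(M),\qquad\liminf nR_n(\mathcal F_p,p/\epsilon)\ge\tilde V(M)$$
*for $\ell_{\log}$. The same holds for $\mathrm{Reg}_n$ and $\ell_{\rm dec}$.*

*Proof.* For the first bound, compute the empirical covariate law $\hat\mu$ of $\lfloor\sqrt n\rfloor$ examples. Apply a nearly minimax rule for the weights $M\hat\mu$ to the positive counts of the other examples. For log-loss, replace its prediction $a$ by $\min(a,4)+\zeta$, use $\zeta$ at $x_0$, and multiply by $p/4$. The replacement costs at most $\zeta M$.

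For these predictions, $(4/p)\,\mathrm{kl}(py/4,pa/4)\to\ell_{\log}(y,a)$ uniformly, and the limit is bounded. For decisions the scaling is exact. Uniformly in $\mu$, the estimate $\hat\mu$ is consistent and the counts approach independent Poisson$(M\mu(x)g(x))$ variables in total variation. Letting $\zeta\to0$ gives the first bound.

For the second, turn each pair $(w,g)$ in a prior into the covariate law $\mu(x)=w_x/M$, with the remaining mass at $x_0$. The retained counts are sufficient. Their probabilities converge pointwise to those of $(Z,Z')$ together with an independent, uninformative count at $x_0$. Also $(4/p)\,\mathrm{kl}(py/4,pa/4)\ge\ell_{\log}(y,a)$. Write the Bayes risk as a sum over count vectors and apply Fatou's lemma. ∎

The first part of the next lemma is the progressive mixture bound [5].

**Lemma 5.** *(a) Let $w$ be known, and fix $D$ positive predictors. From Poisson counts with means $tw_xg(x)$, one can build a predictor whose expected $\ell_{\log}$-loss exceeds the best of their losses by at most $(\log D)/t$.*

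*(b) Consider either loss. Suppose that for every $|w|\le M$ one can compute from $(w,Z)$ a list of at most $M^C$ predictors whose smallest loss has expectation at most $T=O(M)$ for every $g\in\mathcal G$. Then $V(M)\le T+o(M)$.*

*Proof.* (a) Call the predictors $a^1,\dots,a^D$. For $0\le t'\le t$, thin the counts to $Z^{t'}$, with means $t'w_xg(x)$. Put
$$F(t',z)=\log\frac1D\sum_l\prod_x(a_x^l)^{z_x}e^{-t'w_xa_x^l}.$$
Let $\hat a(t',z)$ be the average of the $a^l$ weighted by these summands. Then $\partial_{t'}F=-\sum_xw_x\hat a_x$, and adding one to $z_x$ adds $\log\hat a_x$ to $F$. Hence
$$\int_0^t\sum_xw_x\,\mathbb E\big[g(x)\log\hat a_x-\hat a_x\big]dt'=\mathbb EF(t,Z^t)\ge t\sum_xw_x\big[g(x)\log a_x^l-a_x^l\big]-\log D$$
for each $l$. Average $\hat a(t',Z^{t'})$ over $t'$ and use convexity.

(b) Fix $t\in(0,1)$ and split the counts into independent fractions $1-t$ and $t$. Build the list from the first part, using the weights $(1-t)w$. Its best loss under $w$ has expectation at most $T/(1-t)$.

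For log-loss, apply (a) to the second part. For decisions, choose the listed $a$ that maximizes $\sum_xa_x(Z_x^t/t-3w_x)$. The mean of this sum is a constant minus the loss of $a$. Poisson tail bounds and a union bound show that the selection costs $O(\sqrt{M\log M}/t)$. Let $t\to0$ slowly. ∎

### C.2 A random class

Use the alphabet $\{0,1,2,4\}$, with *types*
$$v(0)=v(2)=1,\qquad v(1)=-1,\qquad v(4)=0.$$
For $\theta,\gamma\in[0,1/4]$, let $P_\gamma$ give the letters $0,1,2,4$ the probabilities
$$(1-\theta)\frac{1-2\gamma}4,\qquad\frac{1-\theta}2,\qquad(1-\theta)\frac{1+2\gamma}4,\qquad\theta .$$
The type has mean zero, and its law does not depend on $\gamma$. For $G\sim P_\gamma$, define
$$\mathcal I(\gamma)=\mathbb E\,\ell_{\log}(G,\mathbb EG),\qquad\mathcal I_1(\gamma)=\mathbb E\,\ell_{\log}\big(\mathbb E[G\mid v(G)],\mathbb EG\big).$$

Let $M$ be a large integer, and take $d=M^3$ sites. Let $0<H_1<H$ be fixed multiples of $M$. The class has $K_1=\lceil e^{H_1}\rceil$ independent *groups*, each with $K_2=\lceil e^{H-H_1}\rceil$ members. A group first draws an independent type at each site. Each of its members then draws its letters independently from $P_\gamma$, conditioned on those types. Below, asymptotic notation refers to $M\to\infty$ with the other parameters fixed.

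A *halfspace* is a set $E=\{g:\sum_x\xi_x(g(x))\ge t\}$, for arbitrary real functions $\xi_x$. Write $\pi(E)=P_\gamma^{\otimes d}(E)$. Call the class *regular* if every halfspace satisfies:

- **(R1)** At most $K_2(2K_1\pi(E)+d^3)$ members lie in $E$, counted with multiplicity.
- **(R2)** At most $2K_1K_2\pi(E)+d^3$ groups meet $E$.

If $E$ depends only on types, (R1) shows that at most $2K_1\pi(E)+d^3$ groups meet it.

**Lemma 6.** *The class is regular with probability $1-o(1)$.*

*Proof.* Let $F_j$ be either the fraction of group $j$ in $E$ or the indicator that it meets $E$. These variables are i.i.d. in $[0,1]$, with mean $\pi(E)$ or at most $K_2\pi(E)$, respectively. Since $e^{F_j}\le1+2F_j$,
$$\mathbb P\Big(\sum_jF_j>2K_1\mathbb EF_1+d^3\Big)\le e^{-d^3}.$$
Our halfspaces are restrictions of halfspaces of $\mathbb R^{4d}$ to $4^d$ points. By Sauer's lemma there are $e^{O(d^2)}$ of them. Take a union bound. ∎

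**Lemma 7 (Hiding the Group).** *Let $0\le\gamma'\le\gamma$, and let $M'\le M$ be a fixed positive multiple of $M$. Suppose*
$$H_1>M'\mathcal I_1(\gamma'),\qquad H>M'\big(\mathcal I(\gamma')+k\,\mathrm{KL}(P_{\gamma'}\|P_\gamma)\big).$$
*For either loss and large $M$, some regular class has*
$$\tilde V(M)\ge M'\inf_a\mathbb E_{P_{\gamma'}}\ell(G,a)-o(M).$$

*Proof.* Put $\omega=P_{\gamma'}/P_\gamma\in[1/2,2]$, $\rho=M'/d$ and $\bar g=\mathbb E_{P_{\gamma'}}G$. Draw the class, draw a uniform member $g$, and use the weights $w_x=\rho\,\omega(g(x))$. We normalize them at the end.

*Step 1: likelihood ratios.* Under a reference law $Q$, let the counts be independent Poisson variables with means $\rho\bar g$ and $k\rho$. The likelihood ratio of $g$ is $\Lambda(g)=\prod_x\Lambda_x(g(x))$, where
$$\Lambda_x(y)=\Big(\frac{\omega(y)y}{\bar g}\Big)^{Z_x}\omega(y)^{Z_x'}e^{-\rho\Delta(y)},\qquad\Delta(y)=\omega(y)y-\bar g+k(\omega(y)-1).$$
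Note that $\mathbb E_{P_\gamma}\Delta(G)=0$ and $\mathbb E_{P_{\gamma'}}[G\log\omega(G)]\le0$. Under the true law, $\log\Lambda(g)$ is a sum of $d$ i.i.d. terms of variance $O(\rho)$. Thus
$$\log\Lambda(g)\le M'\big(\mathcal I(\gamma')+k\,\mathrm{KL}(P_{\gamma'}\|P_\gamma)\big)+O_P(\sqrt M).$$

Write $v_x=v(g(x))$ and $\bar\Lambda(g)=\prod_x\mathbb E_{P_\gamma}[\Lambda_x(G)\mid v(G)=v_x]$. With probability $1-O(d\rho^2)=1-o(1)$, every site has $Z_x+Z_x'\le1$. On this event the logarithm of the $x$-th factor is
$$Z_x\log\frac{\mathbb E_{P_{\gamma'}}[G\mid v_x]}{\bar g}-\rho\,\mathbb E_{P_\gamma}[\Delta(G)\mid v_x]+O\big(\rho(Z_x+Z_x')+\rho^2\big).$$
Summing gives $\log\bar\Lambda(g)=M'\mathcal I_1(\gamma')+O_P(\sqrt M)$. By the hypotheses, the event
$$\mathcal T(g)=\{\Lambda(g)\le K_1K_2/M,\ \ \bar\Lambda(g)\le K_1/M\}$$
has probability $1-o(1)$.

*Step 2: the group cannot be guessed.* Let $\Sigma_j$ be the sum of $\Lambda(g)\mathbf 1_{\mathcal T(g)}/(K_1K_2)$ over the members of group $j$. Any guess based on the class and the counts succeeds with probability at most $o(1)+\mathbb E_Q\max_j\Sigma_j$. Here $\mathbb E_Q$ also averages over the class.

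Members of a group are independent given its types, and $\mathbb E_Q\Lambda=\mathbb E_Q\bar\Lambda=1$. Separating diagonal and off-diagonal terms gives
$$\sum_j\mathbb E_Q\Sigma_j^2\le\frac{\mathbb E_Q[\Lambda^2\mathbf 1_{\mathcal T}]}{K_1K_2}+\frac{\mathbb E_Q[\bar\Lambda^2\mathbf 1\{\bar\Lambda\le K_1/M\}]}{K_1}\le\frac2M.$$
So the success probability is $o(1)$.

*Step 3: a single site cannot be predicted.* Fix $x$ and replace its counts by zero. The posterior over members is then independent of the letters that the class has at $x$. Let $\varpi_j$ be the posterior mass of group $j$.

Condition on the remaining counts and on the class at all other sites. The posterior probability of $g(x)=y$ then has mean $P_\gamma(y)$ and variance at most $\sum_j\varpi_j^2\le\max_j\varpi_j$. By Step 2, $\mathbb E\max_j\varpi_j=o(1)$. Hence, up to $o(1)$ in total variation, $g(x)$ is independent of the class and the modified counts jointly.

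Now divide the weights by $\Omega=d^{-1}\sum_x\omega(g(x))$, so that they total $M'$. We have $\mathbb E|\Omega-1|=O(d^{-1/2})$. The new counts can therefore be coupled to equal the modified counts except with probability $O(Md^{-1/2}+\rho)=o(1)$.

Truncate $\omega(y)\ell(y,a)$ at a large constant. Since the alphabet is finite, this does not change $\inf_a\mathbb E_{P_\gamma}[\omega(G)\ell(G,a)]$. The total variation bounds then show that every predictor has expected loss at least $\rho(\inf_a\mathbb E_{P_{\gamma'}}\ell(G,a)-o(1))$ at $x$.

Summing over sites gives the claimed bound on average over the class. Every class has Bayes risk $O(M)$, so Lemma 6 lets us choose a regular one. ∎

The next lemma shows that a learner who knows $w$ can often identify the group. Its quadratic term records the extra information in repeated positives at one site. Put $\bar w_x=\min(w_x,1)$ and
$$\varphi_\sigma(y)=y\log\Big(1+\frac{\sigma v(y)}{1+\sigma}\Big)-\sigma v(y).$$

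**Lemma 8 (Finding the Group).** *There are absolute constants $c_0>0$ and $\gamma_0\in(0,1/4]$ with the following property. Let the class be regular, $|w|\le M$ and $0\le\sigma\le\gamma_0$. From $(w,Z)$ one can compute a list of at most $d^3+2$ groups that contains the true group with probability $1-O(M^{-1/3})$ whenever*
$$T_\sigma(g):=\sum_x\big[\bar w_x\varphi_\sigma(g(x))+c_0\bar w_x^2\,v(g(x))^2\big]\ge\log K_1+M^{2/3}.\tag{12}$$

*Proof.* Thin the counts so that $Z_x$ has mean $\bar w_xg(x)$. For a site with $\bar w_x=t$ and a small constant $\varrho$, define
$$\chi_x(0)=-\sigma t+\varrho t^2,\qquad\chi_x(1)=\frac\sigma{1+\sigma}-4\varrho t,\qquad\chi_x(2)=4\varrho,$$
and $\chi_x(z)=0$ for $z\ge3$. Let $y=g(x)$ and $\psi_x=\log(1+v(y)\chi_x(Z_x))$. For $y\in\{0,1,2\}$, Taylor expansion gives
$$e^{ty}\,\mathbb E\psi_x=t\varphi_\sigma(y)+\varrho t^2\,v(y)(1-4y+2y^2)+O\big(t^2(\sigma^2+\varrho^2)\big),$$
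with an absolute implied constant. For these three letters, $v(y)(1-4y+2y^2)=1$ and $|\varphi_\sigma(y)|\le C\sigma$. Therefore
$$\mathbb E\psi_x\ge t\varphi_\sigma(y)+t^2\big(e^{-2}\varrho-C\sigma-C\varrho^2\big).$$
Choose $\varrho$ and then $\gamma_0$ so small that $|\chi_x|\le1/2$, $|\varphi_\sigma|\le1$, and the last bracket is at least some $c_0>0$. For $y=4$, both $\psi_x$ and $\varphi_\sigma(y)$ vanish. Thus $\sum_x\psi_x$ has mean at least $T_\sigma(g)$. Its variance is $O(M)$, because $\mathbb E\psi_x^2\le C\bar w_x$.

List the groups whose types $(v_x)$ satisfy $\sum_x\log(1+v_x\chi_x(Z_x))\ge\log K_1$. For fixed counts, this condition defines a halfspace that depends only on types. Types have mean zero, so Markov's inequality bounds its probability by $1/K_1$. Then (R1) bounds the size of the list, and Chebyshev's inequality gives the success probability. ∎

## D Proofs for Efficiency with a Budget Constraint

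**Lemma 9.** *If $\mathcal F$ is anchored and bounded by $p\le1/10$, then for $0\le m<n$,*
$$(m+1)R_m^*(\mathcal F)\le(1+2\sqrt p)\,nR_n^*(\mathcal F).$$

*Proof.* Put $t=(m+1)/(n(1+\sqrt p))$, $J\sim\mathrm{Bin}(n,t)$ and $\kappa=\mathbb E(1-p)^{(J-m)_+}$. The inequality $(y-a)_+\le y^2/(4a)$, with $y=J-nt$ and $a=\sqrt p\,nt$, gives $\mathbb E(J-m)_+\le1+1/(4\sqrt p)$. Hence $\kappa\ge1-p-\sqrt p/4$.

Given $\mu$ and $m$ examples, draw $D\subseteq\{1,\dots,n\}$ with probability
$$\kappa^{-1}\,t^{|D|}(1-t)^{n-|D|}(1-p)^{(|D|-m)_+}.$$
Fill the positions outside $D$ with examples generated at the anchor. Fill those in $D$ with the given examples and, if these run out, with pairs $(X,0)$ where $X\sim\mu$.

Let $\mu'=t\mu+(1-t)\delta_{x_0}$. Since $1-f\ge1-p$, the law of this sample is at most $\kappa^{-1}$ times the law of $n$ examples from $(\mu',f)$. Also $\mu\le\mu'/t$. Running an informed learner on this sample and $\mu'$ shows that $R_m^*\le R_n^*/(t\kappa)$. Finally, $(1+\sqrt p)/\kappa\le1+2\sqrt p$. ∎

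**Proof of Theorem 3.** *Upper bound.* For $\epsilon\le1/100$, apply Theorem 1(i) with $\delta=\sqrt\epsilon$ and $m=\lfloor(1-5\delta)n\rfloor$. Lemma 9 and $p\le\epsilon$ give
$$R_n(\mathcal F,\alpha)\le\frac{e^{5\sqrt\epsilon}(1+2\sqrt\epsilon)}{1-5\sqrt\epsilon}\,R_n^*(\mathcal F).$$
For $1/100\le\epsilon\le1/10$, take $\delta=1/10$ to get a constant factor. For $\epsilon\ge1/10$, Theorem 1(ii) and Lemma 9 give a factor $C\epsilon$.

*Lower bound for small $\epsilon$.* Use the random class with $\theta=0$ and a small $\gamma>0$, to be chosen below. The function $\mathcal I$ is smooth, $\mathcal I(0)=\frac12\log2$, and
$$\mathcal I_1(\gamma)=\mathbb E_{P_\gamma}\varphi_\gamma(G)=\tfrac12(1+2\gamma)\log(1+2\gamma)-(1+\gamma)\log(1+\gamma).\tag{13}$$
This last function is strictly convex and equals $\gamma^2/2+O(\gamma^3)$. Put
$$\kappa=\mathcal I_1(\gamma)/\mathcal I(\gamma)\asymp\gamma^2,\qquad H=M\mathcal I(\gamma),\qquad H_1=(1-\gamma^2)\kappa H.$$

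We first bound $V(M)$ for any regular class. Fix $|w|\le M$. Let $a^0_x=1+\gamma$ if $w_x\le1$, and $a^0_x=(Z_x+1)/w_x$ otherwise. A Poisson variable $Z$ satisfies $\mathbb E[\mathbb EZ/(Z+1)]\le1$. By Jensen's inequality, each site with $w_x>1$ therefore contributes expected loss at most $1$. So the risk of $a^0$ is at most
$$U(g)=\sum_{w_x\le1}w_x\ell_{\log}(g(x),1+\gamma)+\#\{x:w_x>1\}.$$

Write $U(g)-T_\gamma(g)/\kappa=\sum_x\xi_x(g(x))$. If $w_x>1$, then $\xi_x=1-(\varphi_\gamma+c_0)/\kappa\le0$ for small $\gamma$. If $w_x\le1$, then
$$\xi_x(y)=w_x\big[\ell_{\log}(y,1+\gamma)-\varphi_\gamma(y)/\kappa\big]-c_0w_x^2/\kappa.$$
By (13), the bracket has mean zero under $P_\gamma$. Its absolute value is at most $C/\sqrt\kappa$. Hoeffding's lemma gives an absolute $c_1>0$ with $\mathbb E_{P_\gamma}e^{c_1\xi_x(G)}\le1$ at every site.

Call $g$ *exceptional* if $U(g)-T_\gamma(g)/\kappa\ge\gamma^2H/2$. This halfspace has probability at most $e^{-c_1\gamma^2H/2}$. Put $\eta=c_2\gamma^2$, where $c_2\le\min(c_1,1)/2$ is an absolute constant small enough that $\eta H\le H_1$. By (R1), there are at most $e^{(1-\eta)H+o(M)}$ exceptional members.

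For any fixed subclass, apply Lemma 5(a) to its members shifted by $1/M$, and call the result its mixture predictor. Form a list consisting of $a^0$, the constant $1$, the mixture predictor of the exceptional members, and the mixture predictor of each group returned by Lemma 8 with $\sigma=\gamma$. There are three cases.

- If $g$ is exceptional, the exceptional mixture has risk at most $(1-\eta)H+o(M)$.
- If (12) holds, the mixture of the true group has risk at most $H-H_1+o(M)$. It is on the list except with probability $o(1)$, and the constant predictor always has loss $O(M)$.
- Otherwise, $U(g)\le H_1/\kappa+\gamma^2H/2+o(M)=(1-\gamma^2/2)H+o(M)$.

Lemma 5(b) now gives
$$V(M)\le(1-\eta)H+o(M).\tag{14}$$

Next take $\gamma'=(1-\gamma^2)\gamma$ and $M'=(1-\eta/4)M$. Convexity gives $M'\mathcal I_1(\gamma')<H_1$. Moreover,
$$|\mathcal I(\gamma')-\mathcal I(\gamma)|\le C\gamma^3,\qquad k\,\mathrm{KL}(P_{\gamma'}\|P_\gamma)\le C\gamma^6/\epsilon.$$
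Choose $\gamma^4=c_3\epsilon$ with a small absolute $c_3$. For $\epsilon$ at most some absolute $\epsilon_0$, both right sides are at most $\eta\mathcal I(\gamma)/8$. Since $(1-\eta/4)(1+\eta/4)<1$, Lemma 7 applies. For large $M$ it gives a regular class with
$$\tilde V(M)\ge(1-\eta/2)H.$$
Together with (14), this gives $\tilde V(M)\ge(1+\eta/4)V(M)$ for large $M$. Since $\eta=c_2\sqrt{c_3\epsilon}$, Lemma 4 yields $\Pi(\epsilon)\ge1+c\sqrt\epsilon$.

*Lower bound for the remaining $\epsilon$.* Lowering $\alpha$ cannot decrease the minimax risk. So the class built for $\epsilon_0$ gives $\Pi(\epsilon)\ge1+c$ for all $\epsilon\ge\epsilon_0$.

Finally, take two sites and the two equally likely pairs
$$g=(4,0),\ \ w=(1/k,1/k)\qquad\text{and}\qquad g=(2,0),\ \ w=(2/k,0).$$
The law of $Z$ is the same under both, and both have $\mathbb P(Z'=0)=e^{-2}$. Hence
$$\tilde V(2/k)\ge\frac{e^{-2}}{2k}\min_a\big[\ell_{\log}(4,a)+2\ell_{\log}(2,a)\big]\ge c\epsilon.$$
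Lemma 5(a), applied with a vanishing shift, gives $V(2/k)\le\log2$. Thus $\Pi(\epsilon)\ge c\epsilon$. The three lower bounds together prove the theorem. ∎

## E Proofs for the Application to Thresholded Decisions

**Proof of Theorem 4.** Use $\ell_{\rm dec}$ and the random class with $\gamma=\gamma_0$, a small $\theta>0$, and
$$H_1=3\theta M,\qquad H=(3+k)M.$$
We have $\mathcal I_1(0)\le\theta\,\ell_{\log}(4,1)<3\theta$, $\mathcal I(0)<3$ and $\mathrm{KL}(P_0\|P_\gamma)<1$. Lemma 7, with $\gamma'=0$ and $M'=M$, gives a regular class with
$$\tilde V(M)\ge\theta M-o(M).\tag{15}$$

We show that $V(M)$ can be made an arbitrarily small multiple of $\theta M$. Fix $0<|w|\le M$, and put $W_1=\sum_x\bar w_x$ and $W_2=\sum_x\bar w_x^2$. The mean $\mathbb E_{P_\gamma}\varphi_\gamma(G)$ is $1-\theta$ times the right side of (13), so it is at least an absolute $c_4>0$. For a constant $t\ge1$, consider the halfspaces
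$$\begin{aligned}
E_1&:\ \ \sum_x\bar w_x^2\,\mathbf 1\{g(x)=4\}\ge H_1+2\theta W_2,\\
E_2&:\ \ t\sum_x\bar w_x\mathbf 1\{g(x)=4\}\ge H_1+\theta(tW_1+e^tW_2),\\
E_3&:\ \ \sum_x\bar w_x\varphi_\gamma(g(x))\le c_4W_1-\sqrt{2HW_2}.
\end{aligned}$$
For $y\in[0,1]$ we have $e^y-1\le2y$ and $e^{ty}-1\le ty+e^ty^2$. Chernoff's bound therefore gives $\pi(E_1),\pi(E_2)\le e^{-H_1}$, and both sets depend only on types. Hoeffding's inequality gives $\pi(E_3)\le e^{-H}$. By regularity, $O(d^3)$ groups meet $E_1\cup E_2\cup E_3$.

All members of a group have the same optimal decision rule, namely the indicator of type $0$. List these rules for the groups just described, and for the groups returned by Lemma 8 with $\sigma=0$ and $\sigma=\gamma$. For a constant $w_0\ge1$, also list
$$a_x^0=\mathbf 1\{w_x>w_0,\ Z_x>3w_x\}.$$

Suppose $g\in E_1\cup E_2\cup E_3$, or (12) holds for one of the two values of $\sigma$. Then the list contains a rule of zero loss with probability $1-o(1)$. Its best loss therefore has expectation $o(M)$.

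In the remaining case, for large $M$,
$$c_0\big((1-2\theta)W_2-H_1\big)\le T_0(g)\le2H_1,\qquad c_4W_1-\sqrt{2HW_2}\le T_\gamma(g)\le2H_1.$$
It follows that $W_2\le C\theta M$ and $W_1\le C\sqrt{(3+k)\theta}\,M$.

There are at most $W_2$ sites with $w_x>w_0$. By Poisson tail bounds, each contributes at most $3w_xe^{-cw_x}\le C/w_0$ to the risk of $a^0$. Every other site contributes at most $w_0\bar w_x\mathbf 1\{g(x)=4\}$. Since $g\notin E_2$, the risk of $a^0$ is at most
$$\frac{CW_2}{w_0}+w_0\Big(\frac{H_1}t+\theta W_1+\theta e^tW_2\Big)\le C\theta M\Big(\frac1{w_0}+\frac{w_0}t+w_0\sqrt{(3+k)\theta}+w_0e^t\theta\Big).$$
Choose $w_0$ large, then $t$ large, and then $\theta$ small, so that this is at most $\theta M/(2K^2)$. For large $M$, Lemma 5(b) and (15) give
$$\tilde V(M)>K^2V(M)\ge K^2V(M/K).$$

Let $p\to0$ with $m=\lfloor4M/(Kp)\rfloor$. Lemma 4, applied at the sample sizes $Km$ and $m$, shows that for small $p$,
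$$Km\,\mathrm{Reg}_{Km}(\mathcal F_p,p/\epsilon)>K^2m\,\mathrm{Reg}_m(\mathcal F_p,1).$$
Dividing by $Km$ completes the proof. ∎
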